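# Size-Free Testing of Markovian Rewards from Preference Feedback under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn rewards from preferences assume that the labeler compares trajectories through the return of a Markovian reward. We study how many queries are needed to measure *how wrong this assumption is*. The labeler may be stochastic, non-Markovian, and intransitive. We assume that trajectories can be constructed freely, and we average errors over a reference distribution with independent stages, such as the uniform one. First, we prove that $\mathrm{poly}(1/\varepsilon)$ offline queries estimate, within $\varepsilon$, the error of the best randomized Markovian reward. The bound does not depend on the number of states $S$, the number of actions $A$, or the horizon $H$. It holds for deterministic, Bradley-Terry, and unknown likelihood functions. The same estimate gives the error of the best non-randomized reward up to a factor of two and, under the uniform distribution, up to an additive $O((SA)^{-1/3})$. By contrast, learning a reward to constant accuracy takes $\Omega(SAH)$ queries. Then, we show that deterministic preferences far from Markovian have a certificate of this fact with $\mathrm{poly}(1/\varepsilon)$ comparisons. Finally, we obtain a fully tolerant, dimension-free tester for Boolean halfspaces under every product distribution. Our polynomials have large degree, and we bound queries rather than running time.

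## 1. Introduction

Reinforcement learning (RL) from preference feedback replaces a hand-designed reward with comparisons between trajectories (Christiano et al., 2017). Most of its theory rests on the model

$$\mathbb P(\tau\succ\tau')=g\big(u_r(\tau)-u_r(\tau')\big),\qquad u_r(\tau)=\sum_{h=1}^H r_h(s_h,a_h),\tag{1}$$

where $r$ is a Markovian reward and $g$ is a non-decreasing likelihood function.

Drago et al. (2026) study how to identify a reward compatible with the labeler over the whole state-action space. They observe that a general utility would require exponentially many queries in $H$. They therefore adopt Equation (1), and suggest a Markovian surrogate when it fails. This leaves a prior question open: *does a compatible reward exist and, if not, how good is the best surrogate?*

Fitting a reward and validating it is a costly way to answer. The model has $SAH$ parameters, so a poor fit on fewer labels may reflect either a wrong model or insufficient data. We show that, under a product reference distribution, the question can be answered without learning the reward, at a cost that does not depend on the size of the problem.

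**Original Contributions.** We call *Markov gap* the smallest average error with which Equation (1) predicts the labeler. As in Drago et al. (2026), any trajectory may appear in a query. Averages are taken over a distribution with independent stages.

- For *arbitrary preferences* and any family of likelihood functions, we estimate the Markov gap of randomized rewards within $\varepsilon$, using $\mathrm{poly}(1/\varepsilon)$ offline queries (Theorem 4.1). The gap of ordinary rewards is at most twice as large. The two nearly coincide when no state-action pair has large probability (Proposition 3.2).
- For *deterministic preferences*, we give a test that never rejects a Markovian labeler. With high probability, it refutes an $\varepsilon$-far labeler using $\mathrm{poly}(1/\varepsilon)$ comparisons (Theorem 5.1). Learning the reward requires $\Omega(SAH)$ comparisons (Theorem 5.2).
- For *Boolean functions*, we estimate the distance to the nearest halfspace with $\mathrm{poly}(1/\varepsilon)$ non-adaptive queries under any product distribution (Corollary 5.3). The tester of Matulef et al. (2010) separates halfspaces from far functions, under the uniform distribution.

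Appendix A contains the omitted proofs. Appendix B discusses earlier work and the origin of the techniques.

## 2. Setting

In this section, we fix the notation and describe the labeler.

**Notation.** We write $[\![n]\!]=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

**Trajectories and Rewards.** Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, with $|\mathcal X|=SA$, and let $\mathcal T=\mathcal X^H$. A *reward* is a collection of functions $r_h:\mathcal X\to\mathbb R$, $h\in[\![H]\!]$. A *randomized reward* assigns a distribution on $\mathbb R$ to each $(h,x)$. Its return $u_r(\tau)$ is a sum of independent draws from these distributions. The draws for the two trajectories of a query are also independent.

**Reference Distribution.** We fix a product distribution $\nu=\nu_1\otimes\dots\otimes\nu_H$ on $\mathcal T$ and set $\alpha=\max_{h,x}\nu_h(x)$. For the uniform distribution, $\alpha=1/(SA)$. The learner needs only samples from $\nu$. Throughout, $X$ and $Y$ are independent trajectories with law $\nu$.

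**Preference Generation.** A labeler is any function $P:\mathcal T\times\mathcal T\to[0,1]$ with $P(\tau,\tau')+P(\tau',\tau)=1$. Each query $(\tau,\tau')$ returns an independent Bernoulli label with mean $P(\tau,\tau')$.

Let $\mathfrak G$ be the set of non-decreasing $g:\mathbb R\to[0,1]$ with $g(z)+g(-z)=1$. The model under test is specified by a non-empty family $\mathcal G\subseteq\mathfrak G$. The main examples are:

- $\{\sigma\}$, the sigmoid of the Bradley-Terry (BT) model;
- $\{\mathbb H\}$, the step function with $\mathbb H(0)=1/2$;
- $\mathfrak G$ itself, when the likelihood is unknown.

## 3. Queries and Learning Problem

In this section, we define the quantity to be estimated and the queries we use.

**Learning Problem.** A labeler could violate Equation (1) on a single hidden pair. We therefore measure violations on average.

**Definition 3.1** (Markov Gap). *The loss of a possibly randomized reward $r$ and a likelihood $g$ is*

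$$\ell(r,g)=\mathbb E\,\big|P(X,Y)-g\big(u_r(X)-u_r(Y)\big)\big|.$$

*The* Markov gap *$\Gamma$ is the infimum of $\ell(r,g)$ over rewards $r$ and $g\in\mathcal G$. The* randomized Markov gap *$\widetilde\Gamma$ is the same infimum over randomized rewards.*

The two gaps are related uniformly in the horizon.

**Proposition 3.2** (Removing Randomization). *For every product distribution $\nu$, labeler $P$, and family $\mathcal G$,*

$$\widetilde\Gamma\le\Gamma\le\min\big\{2\widetilde\Gamma,\ \widetilde\Gamma+C\alpha^{1/3}\big\}.$$

**Queries.** We build queries by recombining a small number of sampled trajectories.

**Definition 3.3** (Spliced Instance). *Draw a uniformly random map $\pi:[\![H]\!]\to[\![k]\!]$, and call $B_j=\pi^{-1}(j)$ the $j$-th* block. *Draw independent trajectories $X^1,\dots,X^m\sim\nu$. For $\mathbf i\in[\![m]\!]^k$, let $\tau(\mathbf i)$ agree with $X^{i_j}$ on block $B_j$, for every $j$. For a table $w\in\mathbb R^{k\times m}$, let $w(\mathbf i)=\sum_jw_j(i_j)$. The* grid loss *of $(w,g)$ is the average of*

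$$\big|P(\tau(\mathbf i),\tau(\mathbf i'))-g(w(\mathbf i)-w(\mathbf i'))\big|$$

*over all pairs $(\mathbf i,\mathbf i')$. Its infimum over $w$ and $g\in\mathcal G$ is denoted by $\Gamma^\star$.*

Thus, $\Gamma^\star$ is the Markov gap of a problem with $k$ stages and $m$ options per stage. Each option is a *fragment* $X^i_{B_j}$. Blocks are scattered over the horizon and may be empty.

## 4. Arbitrary Preferences

In this section, we show that a spliced instance of size $\mathrm{poly}(1/\varepsilon)$ preserves the randomized Markov gap.

**Algorithm.** `Spliced Gap Estimation` (`SGE`) fits a table to a spliced instance and reports the residual error. All its queries can be chosen before any label is observed.

---

**Algorithm 1:** `SGE`.

**Input:** family $\mathcal G$, parameters $\eta,\delta\in(0,1/2)$.

1. Set $k=\lceil\eta^{-372}\rceil$, $b=\lceil k/\eta\rceil$, $m=2b^7$, and $N=\lceil km/\eta^2\rceil$.
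2. Repeat independently $\lceil\eta^{-2}\ln(2/\delta)\rceil$ times:
   - Draw a spliced instance and $N$ independent uniform pairs $(\mathbf i_n,\mathbf i'_n)$.
   - Ask each query $(\tau(\mathbf i_n),\tau(\mathbf i'_n))$ a total of $\lceil\eta^{-2}\rceil$ times. Let $\widehat p_n$ be the mean label.
   - Record $\inf_{w,\,g\in\mathcal G}\frac1N\sum_n\big|\widehat p_n-g(w(\mathbf i_n)-w(\mathbf i'_n))\big|$.

**Return:** the average $\widehat\Gamma$ of the recorded values.

---

**Theorem 4.1** (Size-Free Query Complexity). *There is an absolute constant $c>0$ such that the following holds for every $S,A,H$, product distribution $\nu$, labeler $P$, family $\mathcal G\subseteq\mathfrak G$, and $\varepsilon,\delta\in(0,1/2)$. With $\eta=c\varepsilon$, `SGE` makes $O(\varepsilon^{-3000}\ln(1/\delta))$ offline queries and, with probability at least $1-\delta$,*

$$|\widehat\Gamma-\widetilde\Gamma|\le\varepsilon.$$

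*On the same event,*

$$\max\{\Gamma/2,\ \Gamma-C\alpha^{1/3}\}-\varepsilon\ \le\ \widehat\Gamma\ \le\ \Gamma+\varepsilon.$$

The theorem needs no bound on the rewards, no margin, and no smoothness of $g$. We have not optimized the exponent.

The queries do not depend on $\mathcal G$. The same labels can therefore be evaluated with $\{\sigma\}$ and with $\mathfrak G$. This separates the part of $\widetilde\Gamma$ caused by the BT assumption from the part that no likelihood function removes.

The difficulty is that a table is more flexible than a Markovian reward. It can represent any interaction among the stages of a block, and it is fitted to only $m$ fragments per block. Two lemmas show that neither freedom helps much. For a fixed $\pi$, let $\Gamma^\pi$ be the randomized Markov gap obtained by treating each block as one stage, with state-action space $\mathcal X^{B_j}$.

**Lemma 4.2** (Reducing the Horizon). *For $k$ as in Algorithm 1, $\widetilde\Gamma\le\mathbb E[\Gamma^\pi]+C\eta$.*

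After a random partition, the relevant part of $P$ depends additively on the stages of each block. We then replace each block reward with a sum of stage rewards that has almost the same correlation with this part. The construction treats rare large rewards and frequent small rewards separately.

**Lemma 4.3** (Reducing the State-Action Space). *For $k,m$ as in Algorithm 1 and every $\pi$, $\Gamma^\pi\le\mathbb E[\Gamma^\star\mid\pi]+C\eta$.*

Here, we compress a nearly optimal table into a short rule, which also assigns rewards to fragments outside the sample.

*Proof of Theorem 4.1.* The two lemmas give $\mathbb E[\Gamma^\star]\ge\widetilde\Gamma-C\eta$.

For the reverse inequality, take any randomized reward and draw its values along $X^1,\dots,X^m$. Let $w_j(i)$ be the sum of the values of $X^i$ on $B_j$. If $i_j\ne i'_j$ for all $j$, the pair $(\mathbf i,\mathbf i')$ has expected loss exactly $\ell(r,g)$. The other pairs form a fraction at most $k/m$. Hence $\mathbb E[\Gamma^\star]\le\widetilde\Gamma+k/m$.

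Each $\widehat p_n$ has mean absolute error at most $\eta$. By Lemma A.1 in dimension $km$, each recorded value therefore has expectation within $C\eta$ of $\mathbb E[\Gamma^\star]$. Hoeffding's inequality gives $|\widehat\Gamma-\widetilde\Gamma|\le C\eta$ with probability at least $1-\delta$.

The number of queries is $O(km\eta^{-6}\ln(1/\delta))=O(\eta^{-2989}\ln(1/\delta))$. The last claim follows from Proposition 3.2. $\square$

## 5. Deterministic Preferences

In this section, the labeler reports $P(\tau,\tau')\in\{0,1/2,1\}$ exactly, with $1/2$ meaning indifference. A reward *explains* an answer if $P(\tau,\tau')=\mathbb H(u_r(\tau)-u_r(\tau'))$.

**Theorem 5.1** (Short Certificates). *Let $\nu$ be a product distribution. There is an offline test with $\mathrm{poly}(1/\varepsilon)\ln(1/\delta)$ queries such that:*

1. *if some reward explains the labeler on all pairs, the test always accepts;*
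2. *if every reward fails on $(X,Y)$ with probability greater than $\varepsilon$, then, with probability at least $1-\delta$, the test rejects and no reward explains all the answers it has collected.*

This is a local-to-global property. If every set of $\mathrm{poly}(1/\varepsilon)$ comparisons has a compatible reward, then one reward is compatible with all pairs outside a set of $\nu\otimes\nu$-measure $\varepsilon$. Finding that reward is more expensive.

**Theorem 5.2** (Query Complexity LB – Identification). *Let $\nu$ be uniform and $SA\ge2$. Suppose that, for every labeler explained by a reward, an online algorithm returns with probability at least $1/2$ a predictor $\widehat P$ satisfying $\mathbb E|P(X,Y)-\widehat P(X,Y)|\le1/100$. Then it makes $\Omega(SAH)$ queries in the worst case.*

Finally, our argument also applies to labels on single trajectories. Randomized rewards then give no advantage.

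**Corollary 5.3** (Tolerant Testing of Halfspaces). *Let $\nu$ be a product distribution on $\mathcal X^H$, and let $p:\mathcal X^H\to\{0,1\}$. With $\mathrm{poly}(1/\varepsilon)\ln(1/\delta)$ non-adaptive queries to $p$, one can estimate*

$$\inf_r\ \Pr\big(p(X)\ne\mathbf 1\{u_r(X)>0\}\big)$$

*within $\varepsilon$, with probability at least $1-\delta$. For $\mathcal X=\{-1,1\}$, this is the distance from $p$ to the nearest halfspace.*

## 6. Conclusions

Under a product reference distribution and with freely constructed queries, the error of the Markovian reward model can be measured at a cost independent of $S$, $A$, and $H$. The estimate is additive for randomized rewards, and transfers to ordinary rewards through Proposition 3.2. Checking whether identification can succeed is thus asymptotically cheaper than performing it.

**Future Work.** Splicing uses the independence of the stages, so our results do not cover rollout distributions of general Markov decision processes. The right dependence on $\varepsilon$ is open. We also do not know whether $\Gamma$ itself has a size-free additive estimator when $\alpha$ is large.

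## A. Omitted Proofs

### A.1. Auxiliary Results

Let $T$ be uniform on $[0,1]$ and independent of everything else. For $p,p'\in[0,1]$,

$$|p-p'|=p+\mathbb E\big[(1-2\cdot\mathbf 1\{p>T\})\,\mathbf 1\{p'>T\}\big].\tag{2}$$

For non-decreasing $g$, the set $\{z:g(z)>T\}$ is an upper half-line. We denote its endpoint by $\theta_T\in[-\infty,\infty]$.

**Lemma A.1** (Uniform Convergence). *Let $(p_n,\phi_n)$, $n\in[\![N]\!]$, be i.i.d. with finite support in $[0,1]\times\mathbb R^d$. Then*

$$\mathbb E\sup_{w,g}\Big|\frac1N\sum_n|p_n-g(w^\top\phi_n)|-\mathbb E|p_1-g(w^\top\phi_1)|\Big|\le C\sqrt{d/N},$$

*where the supremum is over $w\in\mathbb R^d$ and non-decreasing $g:\mathbb R\to[0,1]$.*

*Proof.* Apply Equation (2) and move the supremum inside the expectation over $T$. For fixed $T$, the sets $\{\phi:g(w^\top\phi)>T\}$ are affine halfspaces or trivial. Their intersections with either fixed event $\{p>T\}$ or $\{p\le T\}$ have VC dimension at most $d+1$. A class with this dimension has expected uniform deviation at most $C\sqrt{d/N}$ (Vershynin, 2018, Section 8.3). $\square$

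**Lemma A.2** (Choice of Scale). *Let $V_1,\dots,V_n$ be independent with median zero, and let $\Lambda>0$. At least one of the following holds.*

- *(Sparse case.) $\sum_i\Pr(V_i\ne0)\le\Lambda$.*
- *(Spread case.) There is $t>0$ such that $\sum_i\mathbb E\min\{V_i^2/t^2,1\}=\Lambda$ and, for every $\lambda\ge1$,*

$$\sup_\theta\Pr\Big(\Big|\sum_iV_i-\theta\Big|\le\lambda t\Big)\le C\lambda/\sqrt\Lambda.$$

*Proof.* The sum $\sum_i\mathbb E\min\{V_i^2/t^2,1\}$ is continuous in $t>0$. It tends to $\sum_i\Pr(V_i\ne0)$ at zero and to $0$ at infinity. Outside the sparse case, it therefore equals $\Lambda$ for some $t$.

Esseen's concentration inequality (Esseen, 1968; Petrov, 1995, Chapter 2) bounds the displayed supremum by

$$C\lambda\Big(\sum_i\mathbb E\min\{(V_i-V_i')^2/t^2,1\}\Big)^{-1/2},$$

where the $V_i'$ are independent copies. Since the medians are zero, $\Pr(|V_i-V'_i|>z)\ge\frac12\Pr(|V_i|>z)$. The last sum is thus at least $\Lambda/2$. $\square$

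A square-integrable function of independent variables has an orthogonal *Efron-Stein decomposition* $F=\sum_DF_D$. The term $F_D$ depends only on the variables in $D$ and has mean zero in each of them (O'Donnell, 2014, Chapter 8). The next lemma is a form of the noise-stability theorem of Peres (2004) and Blais et al. (2010).

**Lemma A.3** (Low Degree). *Let $F=\varphi(\sum_i\zeta_i(V_i))$, where the $V_i$ are independent, the $\zeta_i$ are real-valued, and $\varphi:\mathbb R\to[0,1]$ is non-decreasing. Then $\sum_{|D|>d}\|F_D\|_2^2\le d^{-1/2}$ for every integer $d\ge1$.*

*Proof.* Assign the variables independently and uniformly to $d$ groups. Let $F^{(a)}$ be $F$ with group $a$ resampled. Let $M_a$ be the conditional mean of $F$ given group $a$, and let $M'_a$ be its resampled copy.

Given both copies of the group, $F-F^{(a)}$ does not change sign. Hence

$$2\sum_{D\text{ meets group }a}\|F_D\|_2^2=\mathbb E(F-F^{(a)})^2\le\mathbb E|M_a-M_a'|\le\sqrt{2\operatorname{Var}M_a}.$$

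Since $\sum_a\operatorname{Var}M_a\le1/4$, the right-hand sides sum to at most $\sqrt{d/2}$. A set with $|D|>d$ meets at least $d/2$ groups in expectation. Averaging over the assignment proves the claim. $\square$

### A.2. Replacing One Block

Fix a block $B$ and a real random variable $U$, jointly distributed with $X_B=(X_h)_{h\in B}$. Fix functions $e_h:\mathcal X\to[0,\infty)$, a cutoff $\kappa\in\{0,1\}$, and $\lambda\ge1$. Define

$$I=\sum_{h\in B}\mathbb E\,e_h(X_h)^2,\qquad q=\Pr(|U|>\kappa)+\mathbb E\big[U^2\mathbf 1\{|U|\le\kappa\}\big].$$

A pair $(F,\psi)$ of measurable maps into a separable Hilbert space is *admissible* if:

- $F=f_0+\sum_{h\in B}f_h(X_h)$, with $\|f_0\|\le1$, $\mathbb Ef_h(X_h)=0$, and $\|f_h(x)\|\le e_h(x)$;
- $\|\psi(z)\|\le1$ for every $z\in\mathbb R$;
- when $\kappa=1$, $\|\psi^{(n)}(z)\|\le C\lambda^{-n}$ for $n=1,2,3$.

A random variable $R=\rho_0+\sum_{h\in B}\rho_h$ is *additive* if, given $X_B$, the terms are independent, the law of $\rho_h$ depends only on $X_h$, and the law of $\rho_0$ is fixed.

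**Lemma A.4** (Additive Replacement). *There is an additive $R$ such that, for every admissible $(F,\psi)$,*

$$\big|\mathbb E\langle F,\psi(U)-\psi(R)\rangle\big|\le C\Big(\frac q{\lambda^3}+\frac{\sqrt{Iq}}{\lambda^2}+(q+I)^{11/10}\Big).$$

*Proof.* Let $v=q+I$. If $v=0$, then $U=0$ and we take $R=0$. If $v\ge1/4$, the choice $R=0$ also works, because the error is at most $2\sqrt{1+I}$. Assume $0<v<1/4$.

**Construction.** Call stage $h$ a *spike* when $e_h(X_h)>v^{1/5}$, and let $n$ be the number of spikes. By Markov's inequality,

$$\mathbb E\,n\le v^{3/5}\le1/2.$$

Write $\mathbb E^\circ$ for expectation given $n=0$. The stages remain independent under this conditioning, and $\mathbb E^\circ\zeta\le2\mathbb E\zeta$ for every $\zeta\ge0$.

Split $U=J+L$, where $L=U\mathbf 1\{|U|\le\kappa\}$. For a non-spike value $x$, let

$$l_h(x)=\mathbb E^\circ[L\mid X_h=x]-\mathbb E^\circ L.$$

Let $G$ be a centered Gaussian with variance $\operatorname{Var}^\circ L-\sum_h\mathbb E^\circ l_h^2$, which is non-negative by orthogonality. Let $J'$ have the law of $J$ given $n=0$. Both are independent of everything else.

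Set $\rho_0=J'+\mathbb E^\circ L+G$. If $X_h=x$ is not a spike, set $\rho_h=l_h(x)$. If it is a spike, draw $\rho_h$ independently from the law of $U$ given $\{X_h=x,\ n=1\}$. This defines an additive $R$. We bound the error on three events.

**At least two spikes.** This event has probability at most $(\mathbb En)^2\le v^{6/5}$. Since $\mathbb E\|F-f_0\|^2\le I$, Cauchy-Schwarz bounds its contribution by

$$2v^{6/5}+2\sqrt I\,v^{3/5}\le Cv^{11/10}.$$

**Exactly one spike.** Condition on $X_h=x$ being the only spike. The sum $\sum_{h'\ne h}f_{h'}$ has conditional second moment at most $2I$, so it contributes at most $C\sqrt I$.

For the remaining vector $f_0+f_h(x)$, we use the fact that $U$ and $\rho_h$ have the same conditional law. Moreover,

$$R-\rho_h=J'+\Big(\mathbb E^\circ L+G+\sum_{h'\ne h}l_{h'}\Big).$$

Here $\Pr(J'\ne0)\le2q$. The bracket has second moment at most $2q$, and it vanishes if $\kappa=0$. Thus $\|\psi(R)-\psi(\rho_h)\|$ has conditional mean at most $C\sqrt q$.

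We also have $\sum_h\mathbb E[e_h\mathbf 1\{h\text{ is a spike}\}]\le v^{4/5}$. Summing over $(h,x)$ gives a contribution of at most

$$C\big(v^{3/5}\sqrt I+(v^{3/5}+v^{4/5})\sqrt q\big)\le Cv^{11/10}.$$

**No spikes.** Write $F=\bar F+F^\circ$ with $\bar F=\mathbb E^\circ F$, so that $\|\bar F\|\le1+\sqrt{2I}\le2$. Under $\mathbb E^\circ$, the vector $F^\circ$ is a sum of independent centered terms of norm at most $2v^{1/5}$, and $\mathbb E^\circ\|F^\circ\|^2\le2I$. Independent centered vectors satisfy

$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^2+\sum_i\mathbb E\|\xi_i\|^4.\tag{3}$$

Hence $\mathbb E^\circ\|F^\circ\|^4\le Cv^{7/5}$.

On this event, $R=J'+L'$ with $L'=\mathbb E^\circ L+G+\sum_hl_h$. By construction,

$$\mathbb E^\circ L'=\mathbb E^\circ L,\qquad\mathbb E^\circ L'^2=\mathbb E^\circ L^2,\qquad\mathbb E^\circ[L'F^\circ]=\mathbb E^\circ[LF^\circ].\tag{4}$$

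Since $|L|\le1$ and $|l_h|\le2$, Equation (3) shows that the second and fourth moments of $L$ and $L'$ are at most $Cq$. By Cauchy-Schwarz, so are their absolute third moments.

At most one of $J$ and $L$ is non-zero, so

$$\psi(U)=\psi(L)+\psi(J)-\psi(0).$$

The same identity holds for $R,L',J'$ up to an error of norm at most $C|L'|\mathbf 1\{J'\ne0\}$. As $J'$ is independent of $(F,L')$, this error contributes at most $Cq^{3/2}$.

We next compare $\psi(J)-\psi(0)$ with $\psi(J')-\psi(0)$. They have the same mean, and the second is independent of $F^\circ$. By Hölder's inequality, their difference contributes at most

$$2\,\mathbb E^\circ\big[\|F^\circ\|\mathbf 1\{J\ne0\}\big]\le Cq^{3/4}v^{7/20}\le Cv^{11/10}.$$

It remains to compare $\psi(L)$ with $\psi(L')$. If $\kappa=0$, then $L=L'=0$. If $\kappa=1$, expand $\psi$ at zero, to second order against $\bar F$ and to first order against $F^\circ$. The polynomial terms cancel by Equation (4). The remainders are at most $Cq/\lambda^3$ and $C\sqrt{Iq}/\lambda^2$, respectively. $\square$

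### A.3. Proof of Lemma 4.2

Set $d=\lceil\eta^{-4}\rceil$, $\lambda=\eta^{-4}$, and $\Lambda=\eta^{-10}$. Fix $\pi$, a likelihood $g\in\mathcal G$, and a randomized block reward. Let $U_j$ and $U'_j$ be its values on block $j$ of $X$ and $Y$, and let $Z=\sum_j(U_j-U'_j)$. Subtracting constants, we may assume that each $U_j$ has median zero. By Equation (2), the loss equals

$$\tfrac12+\mathbb E\big[f\,\mathbf 1\{g(Z)>T\}\big],\qquad f:=1-2\cdot\mathbf 1\{P(X,Y)>T\}.\tag{5}$$

We construct a randomized stage reward with almost the same loss under the same $g$.

**Step 1: smoothing.** Apply Lemma A.2 to $U_1,\dots,U_k$.

In the sparse case, put $\kappa=0$, $\varphi_T(z)=\mathbf 1\{g(z)>T\}$, and $\chi_T=0$.

In the spread case, put $\kappa=1$. Change units in the rewards and in the argument of $g$ so that $t=1$. Fix a smooth non-decreasing $\Phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. With $y=(z-\theta_T)/\lambda$, let

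$$\varphi_T(z)=\Phi(y),\qquad\chi_T(z)=\Phi(y+2)-\Phi(y-2).$$

In both cases,

$$|\mathbf 1\{g(z)>T\}-\varphi_T(z)|\le\chi_T(z),\qquad\mathbb E\chi_T(Z)\le C\lambda/\sqrt\Lambda=C\eta.\tag{6}$$

The quantities $q_j$ associated with $U_j$ in Section A.2 satisfy $\sum_jq_j\le\Lambda$.

**Step 2: removing interactions inside blocks.** Decompose $f=\sum_Df_D$ over the $2H$ coordinates of $(X,Y)$, treating $T$ as a parameter. Norms also average over $T$. The coordinates form $2k$ blocks, $k$ for each trajectory. Write $f=f^{\rm high}+f^{\rm good}+f^{\rm bad}$, where a set $D$ is:

- *high* if it meets more than $d$ blocks;
- *good* if it is not high and has at most one coordinate in each block;
- *bad* otherwise.

If $D$ is bad, two of its first $\min\{|D|,d+1\}$ coordinates share a block. Over the choice of $\pi$, this has probability at most $d^2/k$. Therefore

$$\mathbb E_\pi\|f^{\rm bad}\|_2\le d/\sqrt k\le C\eta.\tag{7}$$

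Apply Lemma A.3 to the $2k$ blocks, each together with its own reward randomness. For the return difference $Z_0$ of *any* randomized block reward, we obtain

$$\big|\mathbb E[(f-f^{\rm good})\varphi_T(Z_0)]\big|\le d^{-1/4}+\|f^{\rm bad}\|_2.\tag{8}$$

Let $\iota_h$ be the sum of $\|f_D\|_2^2$ over sets with $|D|\le d$ that contain coordinate $h$ of $X$. These numbers do not depend on $\pi$, and $\sum_h\iota_h\le d$.

View $f^{\rm good}$ as a function of $X_{B_j}$ with values in the $L^2$ space of all variables outside that block, including $T$. By the definition of good sets,

$$f^{\rm good}=f_0+\sum_{h\in B_j}f_h(X_h),\qquad\|f_0\|\le1,\quad\mathbb Ef_h=0,\quad\mathbb E\|f_h\|^2\le\iota_h.$$

Put $e_h(x)=\|f_h(x)\|$. The corresponding quantities $I_j$ satisfy $\sum_jI_j\le d$. The map $(X,Y,T)\mapsto(Y,X,1-T)$ sends $f$ to $-f$ almost surely. Hence the blocks of $Y$ give the same functions $e_h$.

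**Step 3: choosing the replacements.** Call block $j$ *light* if $q_j+I_j\le\eta^{110}$, and *heavy* otherwise.

For a light block, take $R_j$ from Lemma A.4. The error bounds of the light blocks sum to at most

$$C\Big(\frac\Lambda{\lambda^3}+\frac{\sqrt{d\Lambda}}{\lambda^2}+\eta^{11}(\Lambda+d)\Big)\le C\eta.$$

For each non-empty block, let $h_j$ maximize $\iota_h$ over $B_j$, and put $\bar\iota_j=\sum_{h\in B_j\setminus\{h_j\}}\iota_h$. Put $\bar\iota_j=0$ for an empty block. By the choice of $h_j$, we have $\bar\iota_j^{\,2}\le\sum_{h\ne h'\in B_j}\iota_h\iota_{h'}$, where the sum is over ordered pairs. Thus

$$\mathbb E_\pi\sum_j\bar\iota_j^{\,2}\le d^2/k.\tag{9}$$

For a heavy block, draw $R_j$ independently from the law of $U_j$ given $X_{h_j}$. Use the unconditional law if the block is empty. This replacement is additive. It preserves the expected pairing with $f_0+f_{h_j}$ and is independent of the other stages. Its error on any admissible pair is therefore at most $\sqrt{\bar\iota_j}$.

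There are at most $3\eta^{-120}$ heavy blocks. By Hölder's inequality, the errors of all blocks sum to at most

$$E(\pi):=C\eta+C\eta^{-90}\Big(\sum_j\bar\iota_j^{\,2}\Big)^{1/4}.$$

Equation (9) and $k\ge\eta^{-372}$ give $\mathbb E_\pi E(\pi)\le C\eta$.

**Step 4: replacing the blocks.** The sum $\sum_jR_j$ is the return of a randomized Markovian reward, since the independent terms $\rho_0$ can all be added to the first stage. Let $Z'$ be its return difference on $(X,Y)$.

Pass from $Z$ to $Z'$ by replacing the $2k$ summands one at a time. At each step, let $Z_{\rm rest}$ be the sum of the other summands. The pair $F=f^{\rm good}$, $\psi(z)=\varphi_T(Z_{\rm rest}\pm z)$ is admissible. So is the pair $F=1$, $\psi(z)=\chi_T(Z_{\rm rest}\pm z)$. Consequently,

$$\big|\mathbb E[f^{\rm good}(\varphi_T(Z)-\varphi_T(Z'))]\big|\le2E(\pi),\qquad\mathbb E\chi_T(Z')\le C\eta+2E(\pi).$$

Combine these bounds with Equations (5), (6), and (8). The new loss exceeds the old one by at most

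$$C\eta+2\|f^{\rm bad}\|_2+4E(\pi).$$

This bound does not depend on the block reward or on $g$. Take the infimum over both, average over $\pi$, and use Equation (7). $\square$

### A.4. Proof of Lemma 4.3

Fix $\pi$. Give each fragment $X^i_{B_j}$ an independent uniform *color* in $[\![b]\!]$. Since $\nu$ is a product distribution, the $km$ colored fragments are independent.

**Step 1: compression.** Fix the sample and a pair $(w,g)$ with grid loss at most $\Gamma^\star+\eta$. We update $w$ once for every block $j$ and every color. Let $\Pi\subseteq[\![m]\!]$ index the fragments of block $j$ with the current color, and let $\beta=|\Pi|/m$.

A *context* is a pair $\xi=(\mathbf i_{-j},\mathbf i')$. It specifies all fragments of a query except block $j$ of the first trajectory. Let $P_\xi(x)$ be the preference probability when that block is filled with $x\in\mathcal X^{B_j}$. Using the current table, define

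$$z_\xi=\sum_{j'\ne j}w_{j'}(i_{j'})-w(\mathbf i'),\qquad K(x,t)=\mathbb E_\xi\,|P_\xi(x)-g(t+z_\xi)|,$$

where $\xi$ is uniform. Replacing $w_j(i)$ with $t_i$ for every $i\in\Pi$ increases the grid loss by at most

$$\frac2m\sum_{i\in\Pi}\big(K(X^i_{B_j},t_i)-K(X^i_{B_j},w_j(i))\big)+3\beta^2.\tag{10}$$

Indeed, the loss of a pair is symmetric in its two trajectories. The sum therefore accounts exactly for every pair except those with $i_j,i'_j\in\Pi$, and these form a fraction $\beta^2$.

Let $\widehat K$ be the empirical version of $K$ on $b^2$ random contexts $\xi_1,\dots,\xi_{b^2}$. Apply Lemma A.1 with features $(1,z_\xi)$ to each $i\in\Pi$, and average. Some choice of the contexts then satisfies

$$\frac1m\sum_{i\in\Pi}\sup_t\big|K(X^i_{B_j},t)-\widehat K(X^i_{B_j},t)\big|\le C\beta/b.$$

The vector $(g(t+z_{\xi_n}))_n$ is coordinatewise non-decreasing in $t$. Group the values of $t$ by the integer part of $b$ times the mean of this vector. There are at most $b+1$ groups. Two vectors in the same group have mean absolute difference at most $1/b$.

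Pick one value $t_a$ from each group, and round its vector down to multiples of $1/b$, obtaining $\gamma_a$. For *every* possible fragment $x$, define

$$a(x)=\arg\min_a\sum_n|P_{\xi_n}(x)-\gamma_{a,n}|,$$

breaking ties by the smallest index. Then $\widehat K(x,t_{a(x)})\le\inf_t\widehat K(x,t)+3/b$.

Give each fragment $x$ indexed by $\Pi$ the new value $t_{a(x)}$. By Equation (10), the loss increases by at most $C\beta/b+3\beta^2$. Over all blocks and colors, $\sum\beta=k$ and $\mathbb E\sum\beta^2\le k(1/b+1/m)$. The final table therefore has expected grid loss at most $\mathbb E[\Gamma^\star\mid\pi]+C\eta$.

**Step 2: generalization.** A *description* lists the index tuples of the contexts and the vectors $\gamma_a$ for all $kb$ updates. The number $M$ of descriptions satisfies

$$\ln M\le kb\cdot b^2\big(2k\ln m+(b+1)\ln(b+1)\big)\le Ckb^4\ln b.$$

Call the fragments appearing in these contexts *anchors*. There are at most $2k^2b^3$ of them. A description and the values of its anchors determine all the maps $a(\cdot)$.

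Assigning a real value to every triple (block, color, $a$) now defines a randomized block reward, whose randomness is the color. These rewards form a linear family of dimension at most $kb(b+1)$. Each has population loss at least $\Gamma^\pi$ for every $g\in\mathcal G$. The final table of Step 1 is the restriction of one of them to the sample.

Fix a description and condition on its anchors. Keeping the maps $a(\cdot)$ fixed, replace the anchors in the grid with fresh colored fragments. This changes every grid loss by at most $4k^2b^3/m\le C\eta$. The new grid is independent of the maps. Let $W$ be the largest absolute difference between population loss and new grid loss, over the linear family and $g\in\mathcal G$.

To bound $\mathbb EW$, discard the pairs with $i_j=i'_j$ for some $j$, at a cost of $k/m$. Permute the $m$ fragments of each block independently, and pair consecutive rows. The average over the retained grid pairs is the expectation, over these permutations, of the average over the resulting $m/2$ pairs. For fixed permutations, those pairs are i.i.d. from the population. Jensen's inequality and Lemma A.1 give

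$$\mathbb EW\le k/m+C\sqrt{kb^2/m}\le C\eta.$$

Changing one of the $km$ fragments changes $W$ by at most $2/m$. The bounded differences inequality thus gives

$$\mathbb Ee^{s(W-C\eta)}\le e^{s^2k/(2m)}\qquad\text{for all }s\ge0.$$

This remains true after averaging over the anchors. The expected maximum of $W$ over all descriptions is therefore at most

$$C\eta+\sqrt{2k\ln M/m}\le C\eta.$$

Applying this to the description produced in Step 1 proves the lemma. $\square$

### A.5. Proof of Proposition 3.2

The inequality $\widetilde\Gamma\le\Gamma$ is immediate. Write a randomized reward as $\rho_h(x,\omega_h)$, with independent uniform seeds $\omega_h$, and let $u(\tau,\omega)$ be its return. Fix $g\in\mathcal G$.

**The factor two.** Draw two independent seed vectors $\omega,\omega'$, and set $r_h=\frac12(\rho_h(\cdot,\omega_h)+\rho_h(\cdot,\omega'_h))$. The return difference of $r$ is the midpoint of

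$$Z_1=u(X,\omega)-u(Y,\omega')\qquad\text{and}\qquad Z_2=u(X,\omega')-u(Y,\omega).$$

By monotonicity, its prediction lies between $g(Z_1)$ and $g(Z_2)$. Its error is thus at most the sum of their errors. Hence $\mathbb E\,\ell(r,g)\le2\ell(\rho,g)$, and some choice of seeds does at least as well as this average.

**The additive bound.** Now construct $r$ by drawing one independent seed for each $(h,x)$. Let $V_h=\rho_h(X_h,\omega_h)$ and $V'_h=\rho_h(Y_h,\omega'_h)$, centered at a common median. Put

$$Z=\sum_h(V_h-V'_h),\qquad Z_c=\sum_h(V_h-V'_h)\mathbf 1\{X_h=Y_h\}.$$

Jointly with $(X,Y)$, the return difference of $r$ has the law of $Z-Z_c$. It suffices to bound $\mathbb E|g(Z)-g(Z-Z_c)|$.

Apply Lemma A.2 with $\Lambda=\alpha^{-2/3}$. Given $V_h$, the event $X_h=Y_h$ has probability at most $\alpha$. The same holds given $V'_h$. In the sparse case, therefore, $\Pr(Z_c\ne0)\le2\alpha\Lambda=2\alpha^{1/3}$.

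In the spread case, we use that the summands of $Z_c$ are independent and symmetric. Truncation at $t$ and Chebyshev's inequality give

$$\Pr(|Z_c|>t)\le\sum_h\mathbb E\big[\mathbf 1\{X_h=Y_h\}\min\{(V_h-V'_h)^2/t^2,1\}\big]\le4\alpha\Lambda.$$

When $|Z_c|\le t$, the change in prediction is at most $g(Z+t)-g(Z-t)$. This quantity has mean at most $\Pr(|Z-\theta_T|\le t)\le C/\sqrt\Lambda$. The total is at most $C\alpha^{1/3}$. $\square$

### A.6. Proof of Theorem 5.1

Run `SGE` with $\mathcal G=\{\mathbb H\}$ and target accuracy $\varepsilon/5$, using the exact answers as the values $\widehat p_n$. Reject if $\widehat\Gamma>0$.

A reward that explains all collected answers induces a table of zero empirical loss in every repetition. Rejection therefore proves that no such reward exists. In particular, the first claim holds.

In the second case, every unexplained answer has loss at least $1/2$. Thus $\Gamma\ge\varepsilon/2$, and $\widetilde\Gamma\ge\varepsilon/4$ by Proposition 3.2. Theorem 4.1 gives $\widehat\Gamma>0$ with probability at least $1-\delta$. $\square$

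### A.7. Proof of Theorem 5.2

At each stage, form $\lfloor SA/2\rfloor$ disjoint couples of state-action pairs. This gives $n=H\lfloor SA/2\rfloor$ couples. Let $\phi_e(\tau)$ be $1$, $-1$, or $0$ according to whether $\tau$ visits the first member of couple $e$, the second, or neither. For $s\in\{-1,1\}^n$, the variable

$$Z_s=\sum_es_e(\phi_e(X)-\phi_e(Y))$$

is the return difference of a reward.

By symmetry, the law of $Z_s$ does not depend on $s$, and

$$\mathbb E[\operatorname{sgn}(Z_s)(\phi_e(X)-\phi_e(Y))]=s_e\,\mathbb E|Z_s|/n.$$

Also, $Z_s$ is a sum of independent symmetric $\{0,\pm1\}$ variables, each non-zero with probability at least $2/3$. Hence $\mathbb EZ_s^4\le3(\mathbb EZ_s^2)^2$, and Hölder's inequality gives $\mathbb E|Z_s|\ge\|Z_s\|_2/\sqrt3$.

If $s^\top s'\le n/2$, then

$$\mathbb E[(\operatorname{sgn}Z_s-\operatorname{sgn}Z_{s'})Z_s]\ge\tfrac12\mathbb E|Z_s|.$$

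Cauchy-Schwarz yields $\mathbb E|\mathbb H(Z_s)-\mathbb H(Z_{s'})|\ge1/48$. Greedy selection and Hoeffding's inequality give at least $e^{n/8}$ vectors with pairwise inner products at most $n/2$.

A predictor is within $1/100$ of at most one of these labelers. Once its randomness is fixed, an algorithm with $N$ queries has at most $3^N$ outputs. Its average success probability is thus at most $3^Ne^{-n/8}$, which forces $N=\Omega(n)$. $\square$

### A.8. Proof of Corollary 5.3

Run `SGE` on single grid points, with loss $|p(\tau(\mathbf i))-g(w(\mathbf i))|$ and $g(z)=\mathbf 1\{z>0\}$. Lemmas A.1–A.4 do not use antisymmetry. The remaining proofs use it only to handle the second trajectory, and they change as follows.

- In Section A.3, take $Z=\sum_jU_j$ and $f=1-2\cdot\mathbf 1\{p(X)>T\}$, and replace only the $k$ blocks of $X$. The constant $1/2$ in Equation (5) becomes $\mathbb Ep(X)$. The subtracted medians are absorbed into $\theta_T$ and restored at the end.
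- In Section A.4, a context is $\mathbf i_{-j}$. Equation (10) holds with $1/m$ in place of $2/m$ and without the term $3\beta^2$. The permuted rows give $m$ independent points.
- In the proof of Theorem 4.1, every grid point has law $\nu$.

The algorithm therefore estimates the best loss of a randomized reward within $\varepsilon$. Each loss now involves only one seed vector. Fixing the seeds shows that ordinary rewards achieve the same infimum. $\square$

## B. Related Works

**Markovian Rewards and Preferences.** Abel et al. (2021) show that some trajectory orders are induced by no Markovian reward, and decide realizability from an explicit description of the task. Bowling et al. (2023) characterize reward representability through axioms on lotteries. Drago et al. (2025) study Markovian approximations of non-Markovian utilities, and Drago et al. (2026) study identification when Equation (1) holds. Wang et al. (2023) and Zhang & Ying (2025) consider policy optimization when the likelihood is unknown. For finite orders, exact additive representability is characterized by cancellation conditions (Kraft et al., 1959; Scott, 1964), whose required length grows with the problem. To our knowledge, no earlier result tests Equation (1), or estimates its error, with a number of queries independent of $S$, $A$, and $H$.

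**Property Testing.** Estimating the distance to a class is known as tolerant testing (Parnas et al., 2006). The closest result is the dimension-free halfspace tester of Matulef et al. (2010), which covers the uniform hypercube and Gaussian space. De et al. (2021) give dimension-free tolerant testers in Gaussian space. General product spaces also allow influential coordinates and rare large values, which Sections A.2 and A.3 handle. Direct sum tests (Dinur & Golubev, 2019) observe the values of the function, whereas we observe only comparisons. For halfspaces, some restriction on the distribution is necessary, since distribution-free testing takes a nearly linear number of queries (Chen & Patel, 2022).

**Techniques.** Random partitions of the coordinates come from junta testing (Fischer et al., 2004) and testing by implicit learning (Diakonikolas et al., 2007). Step 4 of Section A.3 is a Lindeberg replacement, in the style of Mossel et al. (2010). The sampled best responses of Section A.4 adapt the dense-graph argument of Goldreich et al. (1998). The main new ingredients are Lemma A.4 and its use to show that random blocks preserve the optimal loss against an arbitrary labeler.
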